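# Every Egg Counts: Exact Rates for Gradient Estimation with Few High-Cost Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-based attacks estimate the normal of a decision boundary from labels alone. When one label is expensive, an attacker may be able to afford $N$ queries of which only $k$ are high-cost. For search along a line this is the egg dropping problem, and the best error is of order $N^{-1/k}$. We solve the corresponding problem for gradient estimation. For a locally flat boundary in $\mathbb R^{n+1}$ and every fixed $n$ and $k$, the minimax error is $\Theta(N^{-\gamma(n,k)})$, with no logarithmic loss. Counting transcripts suggests that $\gamma=k/n$, and we prove that this is correct *if and only if* $k\ge n$. For $k<n$, the exponent is the value of an explicit linear program. For one, two and three high-cost queries it equals
$$\frac1{n+1},\qquad \frac4{2n+1},\qquad \frac{6n-5}{(n-1)(2n+1)}.$$
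In particular, a single high-cost query suffices to recover the whole gradient direction to any accuracy. The upper bound comes from a deterministic procedure, *Paraboloid Search (PS)*. The lower bound holds for all randomized adaptive estimators and rests on an inequality for successive caps of a convex body.

## 1 Introduction

Decision-based attacks [1] see only the label assigned to each query. Several efficient ones [2, 3] alternate between locating a boundary point and estimating the gradient direction there. Debenedetti et al. [4] pointed out that the two labels can have very different prices: a moderation system accepts thousands of benign uploads but closes an account after a few flagged ones. They treated the search for a boundary point as egg dropping, in which $N$ queries, at most $k$ of them flagged, give accuracy of order $N^{-1/k}$.

Salmani et al. [5] made both operations cost-aware. Their Asymmetric Search (AS) splits intervals unevenly. Their gradient estimator, AGREST, samples around a point that has been moved into the low-cost region by an *overshoot*. They optimize the overshoot within this family of estimators. The best value depends on an unknown angle, which they predict with a heuristic schedule.

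An attacker could instead treat the overshoot as the floor number in an egg drop, and lower it until a sample is flagged. That sample would carry information about the angle and about all the other coordinates of the gradient at once. This suggests the following question.

> **Q:** How accurately can the gradient direction be estimated with $N$ queries if only $k$ of them may be high-cost?

A direction in $\mathbb R^{n+1}$ has $n$ degrees of freedom, and there are at most $(N+1)^k$ transcripts. So the error is at least of order $N^{-k/n}$. Egg dropping on each coordinate attains this when $n$ divides $k$, but it does not converge at all when $k<n$. To our knowledge, the rate was not known in any case in which $n$ does not divide $k$. Earlier work is discussed in App. A.

Our contributions are as follows.

- We introduce **PS**, which refines many coordinates of the gradient with one high-cost query (Thm. 1).
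- We find the **exact minimax rate** $\Theta(N^{-\gamma(n,k)})$ for every fixed $n$ and $k$ (Thms. 2 and 3).
- We show that the counting bound is attained **exactly when $k\ge n$**. For $k<n$, error $\varepsilon$ takes $\Theta(\varepsilon^{-1/\gamma})$ queries, where $1/\gamma$ exceeds $n/k$ by between $(1-k/n)/k^2$ and $1/k^2$ (Thm. 4).
- In the cost model of [5], we find the best error attainable with a budget proportional to the price of a high-cost query (Cor. 1).

## 2 Problem statement

**Queries as cuts.** Let $x^\star\in\mathbb R^{n+1}$ be the source image, let $\bar x$ be a known boundary point, and put $e=(\bar x-x^\star)/\|\bar x-x^\star\|$. All norms are Euclidean. The unknown is the unit normal $g$ at $\bar x$, pointing into the low-cost region. As in the analysis of AGREST, the boundary is taken to be locally linear.

**Assumption 1.** For a known $\delta>0$ and all $\|v\|\le\delta$, the query $\bar x+v$ is high-cost if and only if $\langle g,v\rangle<0$. The angle $\alpha$ between $g$ and $e$ is at most $\pi/4$.

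Identify $e^\perp$ with $\mathbb R^n$ and let $B$ be its unit ball. Then $g=(e+w)/\|e+w\|$ for a unique $w\in B$. The map $w\mapsto g$ is bi-Lipschitz, so we measure the error in $w$. Replacing $\pi/4$ by another fixed angle in $(0,\pi/2)$ only rescales $B$.

A query with $v$ a positive multiple of $\omega e-u$, where $u\in e^\perp$, is high-cost exactly when
$$\langle u,w\rangle>\omega .$$
Here $\omega$ plays the role of the overshoot. The attacker can therefore ask whether $w$ lies in any chosen open halfspace, and the answer "yes" is the expensive one.

**General formulation.** An *$(N,k)$-estimator* asks at most $N$ such questions, adaptively and possibly at random. It stops at the $k$-th high-cost answer or earlier, and outputs $\hat w$. Stopping there is no restriction: an estimator that may not receive another high-cost answer can only ask questions whose answers it already knows. The minimax error is
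$$\mathcal E(n,k,N)=\inf_{(N,k)\text{-estimators}}\ \sup_{w\in B}\ \mathbb E\|\hat w-w\| .$$

Throughout, $n,k\ge1$ are fixed and $N\ge2$. Constants in $O$, $\Theta$, $\lesssim$ and $\asymp$ may depend on $n$ and $k$, but not on $N$. We write $x_+=\max(x,0)$. Proofs are in App. B.

## 3 Proposed method

We first describe how to spend one high-cost query, then how to combine $k$ of them, and finally why no estimator does better.

### 3.1 Paraboloid Search (PS)

Suppose that, in some affine coordinates $y=y(w)$, we know that $|y_i|\le L_i$ for all $i$. We want to reduce these bounds to $\ell_i\in(0,L_i]$. Line search sweeps a hyperplane across the box and improves one coordinate. PS sweeps a paraboloid along a *pivot* coordinate $p$, and at each position it queries a grid of tangent hyperplanes. The position at the first high-cost answer locates $w$ along the pivot, and the point of tangency locates it in the other coordinates. Encoding proximity by tangents to a paraboloid is the classical lifting map [6].

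Put $R_i=L_i/\ell_i$ and $I=\{i\ne p:R_i>1\}$.

> **Algorithm 1: PS**
>
> **Input:** coordinates $y$, bounds $L$, targets $\ell$, pivot $p$. **Output:** new coordinates $y'$.
>
> 1. Let $z_i=y_i/\ell_i$ and $G=\{m\in\mathbb Z^I:|m_i|\le\lceil R_i\rceil\text{ for all }i\in I\}$.
> 2. For $m\in G$, define the affine function $f_m=z_p+\sum_{i\in I}(2m_iz_i-m_i^2)$.
> 3. For $\tau=\lceil nR_p\rceil,\lceil nR_p\rceil-1,\dots$, and within each level for every $m\in G$, ask whether $f_m>\tau$. Stop at the first high-cost pair $(\tau,m)$.
> 4. Return $y'_p=\ell_p(f_m-\tau)/(n+1)$ and $y_i'=(y_i-\ell_im_i)/(n+1)$ for $i\ne p$, where $m_i=0$ for $i\notin I$.

When $I$ is empty, PS is the line search of [4].

**Theorem 1 (Cost Analysis of PS).** *Suppose that $R_i^2\le R_p$ and $R_i\ell_p\le\ell_i$ for every $i\in I$. Then PS makes $O(\prod_iR_i)$ queries, exactly one of which is high-cost. The new coordinates of $w$ satisfy $|y_i'|\le\ell_i$, and the linear part of $y\mapsto y'$ has an inverse of norm $O(1)$.*

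The first condition limits the number of levels. The second prevents the tilt of the last tangent from spoiling the accuracy of the pivot.

### 3.2 Scheduling the high-cost queries

**How can calls to PS be chained?** Describe the current box by an exponent vector $s$, with $L_i=N^{-s_i}$. Initially $s=0$. By Thm. 1, one high-cost query and $O(N)$ others move $s$ to $s'=s+b$ whenever $b\ge0$, $\sum_ib_i\le1$, and for some pivot $p$,
$$2b_i\le b_p\quad\text{and}\quad s_i'+b_i\le s_p'\qquad\text{for all } i\ne p\text{ with }b_i>0. \tag{1}$$
After $k$ moves the error is $O(N^{-\min_is_i})$. For example, when $n=3$ and $k=2$, the schedule
$$(0,0,0)\ \to\ \tfrac17(4,1,2)\ \to\ \tfrac17(4,6,4)$$
has error $O(N^{-4/7})$. The second coordinate ends up more accurate than necessary. Thm. 3 will show that this waste is unavoidable.

**Which schedule is best?** Let $k<n$ and $q=n-k$. Use coordinate $j$ as the pivot of move $j$, and let the $q$ remaining coordinates have exponent $a_j$ after that move. Write
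$$\Delta_j=a_j-a_{j-1},\qquad h_j=a_j+\Delta_j=2a_j-a_{j-1}.$$
To satisfy (1), we send pivot $j$ to $h_j$. It can then rest until the other coordinates catch up. The total exponent needed during the first $j$ moves is
$$V_j(a)=q\,a_j+\sum_{i=1}^j\max(a_j,h_i).$$
This leads us to define, for $k<n$,
$$\gamma(n,k)=\max\bigl\{a_k:\ 0=a_0\le a_1\le\dots\le a_k,\ \ V_j(a)\le j\ \text{ for }1\le j\le k\bigr\}. \tag{2}$$
With one extra variable for each maximum in $V_j$, this is a linear program, so $\gamma(n,k)$ is rational. For $k\ge n$ we set $\gamma(n,k)=k/n$.

The constraints in (2) are cumulative, whereas each individual move may spend at most $1$. We prove that some optimal solution has so little slack that the unused part of each move can be spent on the next pivot without violating (1).

**Theorem 2 (Achievable Rate).** *For all $n,k\ge1$ there is a deterministic $(N,k)$-estimator with $\|\hat w-w\|=O(N^{-\gamma(n,k)})$ for every $w\in B$.*

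### 3.3 Optimality

**Why can't other cuts do better?** Between two high-cost answers, any estimator cuts successive caps from the convex set of remaining candidates. We show that most of the volume must go into caps that are flat.

A *convex body* is a compact convex set with nonempty interior. A *peeling* of a convex body $K$ is a finite sequence of convex bodies $C_1,\dots,C_M$ obtained as follows: for $i<M$, the piece $C_i$ is cut from the current remainder by a hyperplane, and $C_M$ is the final remainder. Let $\lambda_1(K)\le\dots\le\lambda_n(K)$ be the semi-axes of the maximum-volume ellipsoid in $K$.

**Lemma 1 (Peeling Inequality).** *For $n\ge2$, every peeling of a convex body $K\subset\mathbb R^n$ satisfies*
$$\sum_{i=1}^M\operatorname{vol}(C_i)\,\frac{\lambda_1(C_i)}{\lambda_2(C_i)^2}\ \le\ 2n^4\,\frac{\operatorname{vol}(K)}{\lambda_1(K)} .$$

If the unit ball is peeled into pieces of diameter $\varepsilon$, then a typical piece has thickness $O(\varepsilon^2)$. So the number of pieces is at least of order $\varepsilon^{-(n+1)}$, which explains the case $k=1$.

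For larger $k$, the candidate set is already thin in some directions, and an estimator can exploit this. We therefore stretch the thin directions before applying Lem. 1, and follow the candidate set at $k$ different scales. Each scale yields one of the constraints in (2).

**Theorem 3 (Matching Lower Bound).** *For all $n,k\ge1$ and $0<\beta<1$ there is $c=c(n,k,\beta)>0$ with the following property. If $w$ is uniform in $B$, then every $(N,k)$-estimator has $\|\hat w-w\|\ge cN^{-\gamma(n,k)}$ with probability at least $1-\beta$. Together with Thm. 2, this gives*
$$\mathcal E(n,k,N)=\Theta\bigl(N^{-\gamma(n,k)}\bigr).$$

In the model of [5], low-cost queries cost $1$ and high-cost queries cost $c^\star$.

**Corollary 1 (Total Cost).** *Fix $k\ge1$ and $0<\theta<1$. Among estimators whose total cost never exceeds $(k+\theta)c^\star$, the minimax error is $\Theta\bigl((c^\star)^{-\gamma(n,k)}\bigr)$ as $c^\star\to\infty$. The constants may depend on $\theta$.*

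## 4 Evaluating the exponent

**Closed forms.** The program (2) can be solved explicitly in most cases.

**Theorem 4 (Values of the Exponent).** *Let $1\le k<n$, and set $\gamma(\cdot,0)=0$.*

1. *We have*
$$\frac nk+\frac{1-k/n}{k^2}\ \le\ \frac1{\gamma(n,k)}\ \le\ \frac nk+\frac1{k^2}.$$
*In particular, $0<\gamma(n,k)<k/n$.*
2. *We have $\gamma(n,1)=1/(n+1)$. If $k\in\{2,3\}$, or if $2\le k\le n-3$, then*
$$\gamma(n,k)=\frac{2k+\gamma(n-2,k-2)}{2n+1}. \tag{3}$$
3. *The recurrence (3) can fail outside this range: it predicts $\gamma(5,4)=60/77$, whereas $\gamma(5,4)=7/9$.*

**Table 1.** Exact values of $\gamma(n,k)$. Bold entries meet the counting bound $k/n$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $n=2$ | 1/3 | **1** | **3/2** | **2** |
| $n=3$ | 1/4 | 4/7 | **1** | **4/3** |
| $n=4$ | 1/5 | 4/9 | 19/27 | **1** |
| $n=5$ | 1/6 | 4/11 | 25/44 | 7/9 |
| $n=10$ | 1/11 | 4/21 | 55/189 | 20/51 |

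Classical egg dropping gains the same factor with every egg. The analogous schedule here, with all $\Delta_j$ equal, has exponent $k^2/(nk+1)$. For $k<n$, it is optimal when $k\le2$ and strictly suboptimal when $k=3$.

**Comparison to stealthy attacks.** The gradient estimator of [4] spends at least one high-cost query on each line search. A line search finds one boundary point, which gives one linear equation for $g$, so this approach needs $n$ high-cost queries to determine $g$. PS needs one. Thms. 2 and 3 give the order of the number of low-cost queries required for every budget in between.

**The role of the angle.** The best overshoot for AGREST depends on $\alpha$. Suppose that $\alpha>0$ were known exactly and $n\ge2$. Then $w$ would lie on a known sphere of dimension $n-1$, on which the condition $\|w-v\|<\rho$ is a halfspace condition. One could cover the current spherical cap by $N$ caps whose radii are smaller by a factor $O(N^{-1/(n-1)})$, query them until one is high-cost, and repeat. The error would be $O(N^{-k/(n-1)})$, which is the counting bound on that sphere, for every $k$. The gap in Thm. 4 therefore arises only because the angle is unknown.

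## 5 Conclusion and outlook

We determined the optimal rate of gradient estimation at a flat boundary point for every dimension and every number of high-cost queries. One high-cost query suffices for convergence, but the counting bound is reached only when there is at least one for each degree of freedom.

These are results for fixed $n$ and $k$ as $N$ grows. Our constants grow rapidly with both parameters, and PS is not proposed as a practical attack at image dimensions. We also assume an exact boundary point, local linearity and noiseless labels. It remains open to find the leading constants, and to find the exponents when the boundary is curved and the sampling radius is bounded below.

## References

[1] W. Brendel, J. Rauber, M. Bethge. Decision-based adversarial attacks: Reliable attacks against black-box machine learning models. *ICLR*, 2018.

[2] J. Chen, M. I. Jordan, M. J. Wainwright. HopSkipJumpAttack: A query-efficient decision-based attack. *IEEE S&P*, 2020.

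[3] A. Rahmati, S.-M. Moosavi-Dezfooli, P. Frossard, H. Dai. GeoDA: A geometric framework for black-box adversarial attacks. *CVPR*, 2020.

[4] E. Debenedetti, N. Carlini, F. Tramèr. Evading black-box classifiers without breaking eggs. *IEEE SaTML*, 2024. arXiv:2306.02895.

[5] M. Salmani, A. Abdollahpoorrostam, S.-M. Moosavi-Dezfooli. Rewriting the budget: A general framework for black-box attacks under cost asymmetry. arXiv:2506.06933, 2025.

[6] H. Edelsbrunner, R. Seidel. Voronoi diagrams and arrangements. *Discrete Comput. Geom.* 1, 1986.

[7] S. Sabato, A. Sarwate, N. Srebro. Auditing: Active learning with outcome-dependent query costs. *NeurIPS*, 2013. arXiv:1306.2347.

[8] A. De Bonis. Constraining the number of positive responses in adaptive, non-adaptive, and two-stage group testing. *J. Comb. Optim.* 32, 2016.

[9] X. Cao, Z. Chen, S. J. Miller. Egg drop problems: They are all they are cracked up to be! Preprint, 2025.

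[10] D. Lowd, C. Meek. Adversarial learning. *KDD*, 2005.

[11] L. Chen, H. Hassani, A. Karbasi. Near-optimal active learning of halfspaces via query synthesis in the noisy setting. *AAAI*, 2017. arXiv:1603.03515.

[12] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[13] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.

[14] I. Lobel, R. Paes Leme, A. Vladu. Multidimensional binary search for contextual decision-making. arXiv:1611.00829, 2016.

[15] R. Paes Leme, J. Schneider. Contextual search via intrinsic volumes. *FOCS*, 2018.

[16] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

## A Related work

**Asymmetric query costs.** The closest works are [4] and [5]. The former introduced flagged queries and the connection with egg dropping. The latter introduced the overshoot and optimized an approximation to the expected cosine similarity within the AGREST family. Our lower bound concerns all adaptive estimators.

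Sabato et al. [7] studied active learning in which only one label is charged. They showed that one charged label suffices for thresholds, and that coordinatewise scanning handles rectangles. Bounds on the number of positive answers also occur in group testing [8]. Cao et al. [9] give strategies for egg dropping on multidimensional grids, with a different query model.

**Learning halfspaces and cutting convex bodies.** When both answers have the same cost, a halfspace can be learned with a number of queries logarithmic in the inverse accuracy [10, 11]. Caps of width $\varepsilon$ and height $\varepsilon^2$ are standard in the approximation of convex bodies [12, 13].

Two ideas in our lower bound have precedents in contextual search. Lobel et al. [14] treat the thin directions of the candidate set separately, and Paes Leme and Schneider [15] use intrinsic volumes, including surface area, as potentials. Those papers use these ideas to bound the regret of particular algorithms.

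## B Proofs

### Proof of Theorem 1

Let $\psi=z_p+\sum_{i\in I}z_i^2$, evaluated at $w$. Since $|z_i|\le R_i$ and $R_i^2\le R_p$ for $i\in I$, we have $-R_p\le\psi\le nR_p$. Also,
$$f_m=\psi-\sum_{i\in I}(z_i-m_i)^2 .$$
Rounding each $z_i$ to a nearest integer shows that $\psi-n/4\le\max_{m\in G}f_m\le\psi$.

The first level is therefore entirely low-cost, and the search stops within $O(R_p)$ levels. Each level has $|G|\le\prod_{i\in I}5R_i$ queries. This proves the query bound.

If the search stops at $(\tau,m)$, then level $\tau+1$ was entirely low-cost. Hence
$$\tau<f_m\le\psi\le\tau+1+n/4 .$$
So both $f_m-\tau$ and $\sum_{i\in I}(z_i-m_i)^2$ lie in $[0,1+n/4]$. This gives $|y_i'|\le\ell_i$ for $i\in I\cup\{p\}$. For the other coordinates, $\ell_i=L_i$ and the bound is immediate.

The linear part of $y\mapsto(n+1)y'$ is the shear that replaces $y_p$ by $y_p+\sum_{i\in I}2m_i(\ell_p/\ell_i)y_i$. Its coefficients have absolute value at most $4R_i\ell_p/\ell_i\le4$, so its inverse has norm $O(1)$. ∎

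### Proof of Theorem 2

We first show that (2) has a solution with little slack. Put $V_0=0$ and $\sigma_j=j-V_j(a)$. Call $j$ *tight* if $\sigma_j=0$.

**Lemma 2 (Small Slack).** *For $k<n$, some optimal solution of (2) satisfies $\sigma_k=0$ and $\sigma_{j-1}+2\sigma_j\le a_j$ for $1\le j\le k$.*

*Proof.* The feasible set is compact. Among the optimal solutions, take one that maximizes $\sum_ja_j$. The index $k$ is tight, since otherwise $a_k$ could be increased.

For $1\le j<k$, a small increase in $a_j$ leaves $V_l$ unchanged for $l<j$. It raises $h_j$ and lowers $h_{j+1}$, so it can raise $V_l$ with $l>j$ only if $h_j\ge a_l$. By the choice of $a$, we conclude:

$(*)$ If $j$ is not tight and $a_j<a_{j+1}$, then $h_j\ge a_l$ for some tight $l>j$, and hence for the first such $l$.

Define $F_j(x)=qx+\sum_{i\le j}\max(x,h_i)$. This function is convex, with slopes in $[q,q+j]$. Since $h_j\ge a_j$,
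$$V_j-V_{j-1}=h_j+F_{j-1}(a_j)-F_{j-1}(a_{j-1}).$$

*Step 1: the increments $\Delta_j$ are nonincreasing.* Suppose that $\Delta_j<\Delta_{j+1}$. Then $a_j\le h_j<a_{j+1}$, so $j$ is tight by $(*)$. It follows that $V_{j+1}-V_j\le1\le V_j-V_{j-1}$. On the other hand, $h_{j+1}\ge a_{j+1}>h_j$, and convexity gives
$$F_j(a_{j+1})-F_j(a_j)\ \ge\ F_{j-1}(a_{j+1})-F_{j-1}(a_j)\ \ge\ F_{j-1}(a_j)-F_{j-1}(a_{j-1}).$$
So $V_{j+1}-V_j>V_j-V_{j-1}$, a contradiction.

*Step 2: the slack between tight indices.* Let $j_0<j_1$ be consecutive tight indices, allowing $j_0=0$, and put $r=j_1-j_0$. We claim that
$$h_i\ge a_{j_1}\qquad\text{for } j_0<i\le j_1. \tag{4}$$
This is clear for $i=j_1$. For $i<j_1$ it follows from $(*)$ if $a_i<a_{i+1}$. If instead $a_i=a_{i+1}$, then Step 1 gives $a_{j_1}=a_i\le h_i$. Consequently,
$$V_j=F_{j_0}(a_j)+\sum_{j_0<i\le j}h_i\qquad\text{for } j_0\le j\le j_1 .$$

Fix $j=j_0+t$ with $1\le t<r$, and let $D=a_{j_1}-a_j$. By (4) and Step 1, we have $D\le\Delta_j\le\Delta_i$ for all $i\le j$. Using the slopes of $F_{j_0}$ and the bounds $a_{j_1}\le h_i\le a_{j_1}+\Delta_i$, we obtain
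$$t-\sigma_j=V_j-V_{j_0}\ \ge\ t\,a_{j_1}+qtD,$$
$$r-t+\sigma_j=V_{j_1}-V_j\ \le\ (r-t)a_{j_1}+(q+j_0+1)D .$$
Multiply the second line by $t$ and subtract $r-t$ times the first. Since $r-t\ge1$,
$$r\sigma_j\le t(q+j_0+1)D-(r-t)qtD\le(j_0+1)\,tD .$$
Next, by (4),
$$tD\le\Delta_{j_0+2}+\dots+\Delta_j+D=a_{j_1}-a_{j_0+1}\le\Delta_{j_0+1}.$$
Step 1 gives $(j_0+1)\Delta_{j_0+1}\le a_{j_0+1}$. Therefore $\sigma_j\le a_{j_0+1}/r$.

Now take any $j$ with $j_0<j\le j_1$. If $r\ge3$, then $\sigma_{j-1}+2\sigma_j\le3a_{j_0+1}/r\le a_j$. If $r=2$, at most one of the two slacks is nonzero, and it is at most $a_j/2$. If $r=1$, both vanish. ∎

We now prove the theorem. It suffices to use $O(N)$ queries, since replacing $N$ by a constant fraction of itself changes the error bound by a constant factor. Each of the $k$ moves below changes coordinates by an affine map whose linear part has a bounded inverse. If the final exponents are all at least $\gamma=\gamma(n,k)$, then the origin of the final coordinates is within $O(N^{-\gamma})$ of $w$.

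**Case $k<n$.** Take $a$ from Lem. 2. For $0\le j\le k$, define the exponent vector after move $j$ by
$$s^{(j)}_i=\begin{cases}\max(a_j,h_i)& i\le j,\\ \sigma_j& i=j+1\le k,\\ 0& j+1<i\le k,\\ a_j& k<i\le n.\end{cases}$$
Then $s^{(0)}=0$, and the entries of $s^{(j)}$ sum to $V_j+\sigma_j=j$. We check (1) for move $j$, with pivot $j$.

The pivot moves from $\sigma_{j-1}$ to $h_j$. Lem. 2 implies $\sigma_{j-1}\le a_{j-1}$, so its increment satisfies
$$b_j\ge h_j-a_{j-1}=2\Delta_j,\qquad b_j\ge a_j-\sigma_{j-1}\ge2\sigma_j .$$

A coordinate $i<j$ or $i>k$ either stays fixed or rises to $a_j$ with $b_i\le\Delta_j$. In the latter case, $2b_i\le b_j$ and $a_j+b_i\le h_j$.

If $j<k$, coordinate $j+1$ rises from $0$ to $\sigma_j$. Both conditions then follow from $2\sigma_j\le b_j\le h_j$.

Thus every move is permitted, and every entry of $s^{(k)}$ is at least $a_k=\gamma$.

**Case $k\ge n$.** Here $\gamma=k/n\ge1$. After $j<k$ moves, we maintain an exponent vector $(\gamma,\dots,\gamma,\xi,0,\dots,0)$ with sum $j$ and $0\le\xi<\gamma$. Let $i$ be the position of $\xi$. If $\xi+1\le\gamma$, a line search on $y_i$ raises $\xi$ by $1$.

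Otherwise $i\gamma<j+1\le n\gamma$, so $i<n$. Put $\kappa=\gamma-1$, so that $0\le\kappa<\xi$, and let
$$f=y_i+N^{-\kappa}y_{i+1}.$$
Since $|f|\le2N^{-\kappa}$, a line search with $O(N)$ queries and one high-cost answer finds a number $\hat f$ with $|f-\hat f|\le N^{-\gamma}$. Then
$$|y_{i+1}-N^\kappa\hat f|=N^\kappa|f-\hat f-y_i|\le2N^{\kappa-\xi}.$$
Replace $(y_i,y_{i+1})$ by $\bigl(f-\hat f,\ (y_{i+1}-N^\kappa\hat f)/2\bigr)$. The linear part has a bounded inverse because $N^{-\kappa}\le1$. The new exponents are $\gamma$ and $\xi+1-\gamma\in(0,1)$, so the invariant is preserved. After $k$ moves, all exponents equal $\gamma$. ∎

### Proof of Lemma 1

We use John's theorem [16]: every convex body $K\subset\mathbb R^n$ contains a unique ellipsoid $E(K)$ of maximum volume, and $K$ lies in the dilate of $E(K)$ by the factor $n$ about its center. By uniqueness, $E(AK)=AE(K)$ for every invertible affine map $A$.

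Write $S(K)$ for the surface area, $\nu$ for the outer unit normal, and $|\cdot|$ for $(n-1)$-dimensional measure. If $o$ is the center of $E(K)$, then $\langle x-o,\nu\rangle\ge\lambda_1(K)$ on $\partial K$. The divergence theorem gives
$$S(K)\le n\operatorname{vol}(K)/\lambda_1(K). \tag{5}$$

Consider a piece $C=Q\cap\{x:\langle u,x\rangle\ge\omega\}$ cut from the current remainder $Q$, where $\|u\|=1$. Let $Q'$ be the new remainder, let $H=C\cap Q'$ be the cut face, and put $\Sigma=\partial C\setminus H$. On $H$ the outer normal of $C$ is $-u$. Since $\int_{\partial C}\nu=0$, we have $\int_\Sigma\langle\nu,u\rangle=|H|$. Thus
$$S(Q)-S(Q')=|\Sigma|-|H|=\frac12\int_\Sigma\|\nu-u\|^2. \tag{6}$$
For the last piece, (6) holds with $S(Q')=0$, $H=\emptyset$ and any unit vector $u$.

Choose a unit vector $v\perp u$ in the span of the two shortest axes of $E(C)$. Every chord of $C$ parallel to $v$ has length at most $2n\lambda_2(C)$. So the projection of $C$ onto $v^\perp$ has measure at least $\operatorname{vol}(C)/(2n\lambda_2(C))$. The integral of $|\langle\nu,v\rangle|$ over $\partial C$ is twice that measure, and the integrand vanishes on $H$. Hence
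$$\int_\Sigma|\langle\nu,v\rangle|\ge\frac{\operatorname{vol}(C)}{n\lambda_2(C)} .$$

Since $\|\nu-u\|\ge|\langle\nu,v\rangle|$, combining (6) with Cauchy–Schwarz and (5) gives
$$S(Q)-S(Q')\ \ge\ \frac1{2S(C)}\left(\frac{\operatorname{vol}(C)}{n\lambda_2(C)}\right)^2\ \ge\ \frac{\operatorname{vol}(C)\,\lambda_1(C)}{2n^3\lambda_2(C)^2}.$$
Summed over the pieces, the left side telescopes to $S(K)$. Applying (5) to $K$ completes the proof. ∎

### Proof of Theorem 3

For a convex body $K$ and $\rho>0$, define
$$M_\rho(K)=\prod_{i=1}^n\max(\lambda_i(K),\rho).$$
By John's theorem, $\operatorname{vol}(K)\asymp\prod_i\lambda_i(K)$ and $\operatorname{vol}(K+\rho B)\asymp M_\rho(K)$.

Let $A_{K,\rho}$ be the affine map that fixes the center of $E(K)$ and stretches its $i$-th axis by the factor $\max(1,\rho/\lambda_i(K))$. The semi-axes of $E(A_{K,\rho}K)$ are then $\max(\lambda_i(K),\rho)$.

**Lemma 3 (Stretching).** *For convex bodies $C\subset K$ and $\rho>0$,*
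$$\frac{M_\rho(C)}{M_\rho(K)}\ \gtrsim\ \frac{\operatorname{vol}(C)}{\operatorname{vol}(K)}\,\max\left(1,\frac\rho{\lambda_1(A_{K,\rho}C)}\right).$$

*Proof.* Write $A=A_{K,\rho}$. This map moves each point of $E(K)$ by at most $\rho$, and hence each point of $K$ by at most $n\rho$. So $AC+\rho B\subset C+(n+1)\rho B$, which gives $M_\rho(C)\gtrsim M_\rho(AC)$. From the definition of $M_\rho$,
$$M_\rho(AC)\gtrsim\det A\cdot\operatorname{vol}(C)\cdot\max\bigl(1,\rho/\lambda_1(AC)\bigr),\qquad M_\rho(K)\asymp\det A\cdot\operatorname{vol}(K).$$
Dividing proves the claim. ∎

We now prove the theorem. By conditioning on the random seed, we may assume that the estimator is deterministic. Fix a small $\eta>0$, to be chosen at the end. In Steps 1–4, constants may also depend on $\eta$.

*Step 1: candidate sets.* Let $K_0=B$. For $1\le j\le k$, let $K_j$ be the closure of the set of points of $B$ that give the same answers as $w$ up to and including the $j$-th high-cost answer. If there are fewer than $j$ such answers, use the whole transcript. There are finitely many transcripts, so almost surely every $K_j$ is a convex body.

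Given the transcript defining $K_{j-1}$, the point $w$ is uniform in $K_{j-1}$. Follow the estimator from there along the branch of low-cost answers. Each query cuts off one possible value of $K_j$, and the final remainder is the last possible value. After null sets are discarded, these values form a peeling of $K_{j-1}$ with at most $N+1$ pieces, each occurring with probability proportional to its volume. Thus, with probability at least $1-\eta$,
$$\operatorname{vol}(K_j)\ge\frac\eta{N+1}\operatorname{vol}(K_{j-1}). \tag{7}$$

If (7) holds for all $j$, then $\lambda_n(K_k)\gtrsim N^{-k/n}$. When $k\ge n$, we go directly to Step 5. Assume from now on that $q=n-k\ge1$.

*Step 2: flatness.* Define
$$\mu_j=\lambda_{q+j}(K_j)\quad(0\le j\le k),\qquad A_j=A_{K_{j-1},\,\mu_{j-1}}\quad(1\le j\le k).$$
The map $A_j$ is determined by $K_{j-1}$. It carries the peeling from Step 1 to a peeling of $A_jK_{j-1}$, and $\lambda_1(A_jK_{j-1})=\mu_{j-1}$. By Lem. 1 and Markov's inequality, with probability at least $1-\eta$,
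$$\lambda_1(A_jK_j)\le\frac{2n^4}\eta\cdot\frac{\lambda_2(A_jK_j)^2}{\mu_{j-1}}. \tag{8}$$

We claim that $\lambda_2(A_jK_j)\le\mu_j$. The linear part of $A_j$ is the identity on a subspace of dimension at least $n-q-j+2$. This subspace meets the span of the $q+j$ shortest axes of $E(K_j)$ in dimension at least two. Let $P$ be a plane in the intersection.

When both are centered at the origin, $E(K_j)$ and $E(A_jK_j)$ have the same section by $P$, and this section lies in $\mu_jB$. The plane $P$ contains a direction orthogonal to the shortest axis of $E(A_jK_j)$. The radius of $E(A_jK_j)$ in that direction is at least $\lambda_2(A_jK_j)$, which proves the claim.

We now work on the event that (7) and (8) hold for all $j$. It has probability at least $1-2k\eta$, and on it
$$\lambda_1(A_jK_j)\lesssim\mu_j^2/\mu_{j-1}. \tag{9}$$

*Step 3: one high-cost answer at a fixed scale.* Put $r_j=\max_{j\le i\le k}\mu_i$. Then
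$$1=r_0\ge r_1\ge\dots\ge r_k=\lambda_n(K_k).$$
We claim that, for $1\le i\le k$ and every $0<\rho\le r_{i-1}$,
$$\frac{M_\rho(K_i)}{M_\rho(K_{i-1})}\ \gtrsim\ \frac1N\max\left(1,\frac{\rho\,r_{i-1}}{r_i^2}\right). \tag{10}$$

If $r_{i-1}=r_i$, the maximum equals $1$, and (10) follows from Lem. 3 and (7).

Otherwise $r_{i-1}=\mu_{i-1}$. Since $\rho\le\mu_{i-1}$, the map $A_{K_{i-1},\rho}$ is $A_i$ followed by a $1$-Lipschitz affine map. Such a map cannot lengthen the shortest semi-axis of an ellipsoid. By (9),
$$\lambda_1(A_{K_{i-1},\rho}K_i)\le\lambda_1(A_iK_i)\lesssim r_i^2/r_{i-1}.$$
Again (10) follows from Lem. 3 and (7).

*Step 4: the linear program.* Fix $j$, take $\rho=r_j$, and multiply (10) over $i=1,\dots,j$. We have $M_{r_j}(K_0)=1$. We also have $M_{r_j}(K_j)\le r_j^{q+j}$, because the $q+j$ shortest semi-axes of $E(K_j)$ are at most $r_j$ and the others are at most $1$. Therefore
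$$r_j^{q+j}\ \gtrsim\ N^{-j}\prod_{i=1}^j\max\left(1,\frac{r_jr_{i-1}}{r_i^2}\right).$$

Write $r_j=N^{-a_j}$, so that $0=a_0\le\dots\le a_k$ and $r_jr_{i-1}/r_i^2=N^{h_i-a_j}$. Taking logarithms, we find a constant $C_0\ge0$ such that
$$V_j(a)=(q+j)a_j+\sum_{i=1}^j(h_i-a_j)_+\ \le\ j+\frac{C_0}{\ln N}\qquad(1\le j\le k).$$
Each $V_j$ is positively homogeneous, so $a/(1+C_0/\ln N)$ is feasible for (2). Hence $a_k\le\gamma\,(1+C_0/\ln N)$, where $\gamma=\gamma(n,k)$. This means that
$$\lambda_n(K_k)\ge \exp(-C_0\gamma)\,N^{-\gamma}.$$

*Step 5: from the candidate set to the error.* Given the whole transcript, $\hat w$ is fixed and $w$ is uniform in $K_k$. By John's theorem, $K_k$ lies in a box with sides $2n\lambda_i(K_k)$. So the part of $K_k$ within distance $\eta\lambda_n(K_k)$ of $\hat w$ has volume at most
$$2\eta\lambda_n(K_k)\prod_{i<n}2n\lambda_i(K_k)\le C_1\eta\operatorname{vol}(K_k),$$
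where $C_1$ depends only on $n$. With probability at least $1-(2k+C_1)\eta$, we therefore have
$$\|\hat w-w\|\ge\eta\lambda_n(K_k)\gtrsim N^{-\gamma(n,k)}.$$
Choosing $\eta=\beta/(2k+C_1)$ completes the proof. ∎

### Proof of Corollary 1

A $(\lfloor\theta c^\star\rfloor,k)$-estimator stays within the budget, so Thm. 2 gives the upper bound. Conversely, an estimator that stays within the budget receives at most $k$ high-cost answers and makes at most $(k+1)c^\star$ queries. So Thm. 3 gives the lower bound. ∎

### Proof of Theorem 4

Fix $q=n-k\ge1$. Define
$$\Gamma_0=0,\qquad\Gamma_1=\frac1{q+2},\qquad\Gamma_j=\frac{2j+\Gamma_{j-2}}{2(q+j)+1}\quad(j\ge2),$$
and put $W_j=j-(q+j)\Gamma_j$. Then $W_0=0$, $W_1=\Gamma_1$, and $2W_{j+2}=\Gamma_{j+2}-\Gamma_j$. Write $m=q+j$ and substitute $\Gamma_j=(j-W_j)/m$, together with the same formula for $\Gamma_{j+2}$, into the last identity. This gives
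$$W_{j+2}=\frac{2q+(m+2)W_j}{m(2m+5)}. \tag{11}$$
In particular, all $W_j$ are nonnegative.

Let $a$ be feasible for (2). Then $V_1=(q+2)a_1\le1$. For $j\ge2$,
$$j\ge V_j\ge(q+j)a_j+(h_j-a_j)+\tfrac12(h_{j-1}-a_j)=(q+j)a_j+\tfrac12(a_j-a_{j-2}).$$
By induction, $a_j\le\Gamma_j$ for all $j$. Thus
$$\gamma(n,k)\le\Gamma_k. \tag{12}$$

**Part 1.** We have $W_k\ge q/n^2$. For $k=1$ this reads $1/(n+1)\ge(n-1)/n^2$. For $k\ge2$, (11) gives $W_k\ge2q/((n-2)(2n+1))\ge q/n^2$. By (12),
$$\frac1{\gamma(n,k)}\ge\frac n{k-W_k}\ge\frac nk+\frac{nW_k}{k^2}\ge\frac nk+\frac{1-k/n}{k^2}.$$

For the other inequality, take $a_j=jk/(nk+1)$. Then
$$\frac{V_j}j=\frac{q+j+1/j}{n+1/k}\le1,$$
because $j+1/j$ is nondecreasing for $j\ge1$. Hence $\gamma(n,k)\ge k^2/(nk+1)$.

**Part 2.** It suffices to show that (12) is an equality when $k\le3$ or $q\ge3$. Let $J=\{0\le j\le k:j\equiv k\pmod 2\}$. We first prove equality under the condition
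$$W_j\le2W_{j+2}\qquad\text{for all } j\in J\text{ with } j<k. \tag{13}$$

Set $a_0=0$, set $a_j=\Gamma_j$ for $j\in J$, and set $a_{j+1}=(\Gamma_j+\Gamma_{j+2})/2$ for $j\in J$ with $j<k$. This sequence is nondecreasing. For $j\in J$ we have $h_j=\Gamma_j+W_j$ if $j\ge1$, and $h_{j+1}=\Gamma_{j+2}$ if $j<k$.

By (13), $h_j\le\Gamma_{j+2}$ for $j\in J$ with $1\le j<k$. It follows that $h_i\le a_j$ whenever $i<j$ and $j\in J$. Therefore
$$V_j=(q+j)\Gamma_j+W_j=j\qquad(j\in J).$$
For $j\in J$ with $j<k$, we obtain
$$V_{j+1}=(q+j+1)a_{j+1}+\max(W_j,W_{j+2}).$$
On the other hand, averaging the definitions of $W_j$ and $W_{j+2}$ gives
$$j+1=(q+j+1)a_{j+1}+\tfrac12(W_j+3W_{j+2}).$$
By (13), $V_{j+1}\le j+1$. So $a$ is feasible, and $\gamma(n,k)=\Gamma_k$.

It remains to verify (13). By (11), the inequality $W_j\le2W_{j+2}$ is equivalent to
$$W_j\le U_m:=\frac{4q}{2m^2+3m-4},\qquad m=q+j. \tag{14}$$
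This is trivial for $j=0$. For $j=1$ it reads $2q^2+7q+1\le4q(q+2)$, which holds for all $q\ge1$. This settles $k\le3$.

For $q\ge3$ we prove (14) for all $j$ by induction in steps of two. If $W_j\le U_m$, then (11) gives $W_{j+2}\le U_m/2$. The inequality $U_m/2\le U_{m+2}$ is equivalent to $2m^2-5m-18\ge0$, which holds for $m\ge5$. The remaining induction steps start from $(q,j)=(3,0)$, $(4,0)$ and $(3,1)$. In these cases $W_{j+2}\le U_{m+2}$ reads
$$\frac2{11}\le\frac{12}{61},\qquad\frac2{13}\le\frac{16}{86},\qquad\frac9{65}\le\frac{12}{86},$$
and all three inequalities are true.

**Part 3.** For $(n,k)=(5,4)$, the sequence $(a_1,\dots,a_4)=\frac19(3,5,6,7)$ has $(V_1,\dots,V_4)=(1,2,\frac{26}9,4)$, so it is feasible. Conversely, every feasible $a$ has $a_1\le1/3$ and
$$4\ge V_4\ge5a_4+(h_4-a_4)+\tfrac12(h_3-a_4)+\tfrac14(h_2-a_4)=5a_4+\tfrac14(a_4-a_1).$$
Hence $21a_4\le16+\frac13$, that is, $a_4\le7/9$. ∎
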